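\documentclass[leqno,12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}

\title{$\mathbb{L}^\infty/\mathbb{L}^1$ Control of Heterogeneous Epidemics: Exact Synthesis for Separable and Edge-Based Models, Hardness for General Contact Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two dual problems for deterministic SIR epidemics with a common recovery rate and one scalar control on transmission: minimizing an $\mathbb{L}^1$ cost under a capacity constraint, and minimizing the peak under a budget. We solve both for separable mixing, and for the edge-based equations of a configuration-model network with finite degree variance and some degree at least three. For any positive initial infection levels and any bound on the control, the greedy policy is the unique optimal control. This holds for every feasible capacity, and for every budget up to the one that achieves the lowest possible peak. For general symmetric contact matrices, with full lockdown allowed, the greedy policy can lose an arbitrarily large factor. Moreover, both problems are then NP-hard to approximate within any constant factor, even if the constraint may be violated by that factor. The hard instances have $\mathcal R_0\le 5$ and use exponentially small seeds and couplings.
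\end{abstract}

\section{Introduction}

Consider an epidemic $x^{x_0,u}$ in which all transmission rates are multiplied by $1-u(t)$, and let $h$ measure the load that it puts on hospitals. This paper is concerned with the lowest peak that a given budget can achieve,
\[
\overline V(x_0;g_0):=\inf_{u(\cdot)}\ \sup_{t\ge0}h(x^{x_0,u}(t))\quad\text{subject to}\quad\int_0^\infty u(t)\,dt\le g_0,
\]
and with the least cost of respecting a given capacity,
\[
\underline V(x_0;h_0):=\inf_{u(\cdot)}\int_0^\infty u(t)\,dt\quad\text{subject to}\quad\sup_{t\ge0}h(x^{x_0,u}(t))\le h_0 .
\]
Goreac and Rapaport \cite{GR} showed that such value functions are generalized inverses when they are lower semi-continuous, and that a unique optimal control passes from one problem to the other. Their theorem holds in any dimension, but one of the two problems still has to be solved. The explicit solutions that we know of in the literature are planar.

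\begin{enumerate}
\item For the homogeneous SIR model under a capacity constraint, the optimal control is \emph{greedy}: it acts only on the boundary of the viability kernel. This is due to Miclo, Spiro and Weibull \cite{MSW} and, under a bound on the strength of the lockdown, to Avram, Freddi and Goreac \cite{AFG}. State-dependent costs are treated in \cite{FGLX,FG}.
\item Molina and Rapaport \cite{MR1} solved the peak problem for the same model by Green's theorem. They extended the argument to a class of planar systems in \cite{MR2}.
\end{enumerate}

Individuals differ in their contacts, their susceptibility and their need for care. Group heterogeneity and network effects are among the aspects left for future work in \cite{MSW}. Once they are included, the quantity that drives transmission differs from the constrained one. The state space is no longer a plane, and Green's theorem no longer compares trajectories. We ask whether the greedy policy remains optimal, and we give two answers.

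The first one, Theorem \ref{ThGreedy}, is positive. It applies when the susceptible population is determined by a single cumulative exposure, under the monotonicity conditions of Assumption \ref{ass}. The greedy control is then the unique optimal control for every feasible capacity, and the two value functions are continuous inverses of each other on explicit intervals. No smallness condition is imposed on the capacity or on the initial outbreak. The bound on the control is arbitrary, and several capacity constraints may be imposed at once. This covers separable mixing with any number of groups, and the Volz--Miller equations \cite{Volz,Miller} for random networks with prescribed degrees of finite variance.

The second one, Theorem \ref{ThHard}, shows that some structure is needed. For general symmetric contact matrices, every policy that waits until the capacity is reached can be worse than the optimum by an arbitrary factor. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates either value function within a constant factor. Hardness is known for interventions that are combinatorial from the outset, such as the deletion of edges \cite{YSPJ}. Here the only decision is the intensity over time of one uniform lockdown.

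Section \ref{SecPrelim} introduces the dynamics and a comparison principle. Section \ref{SecMain} contains the two theorems. Section \ref{SecAppl} applies the first one to separable populations and to random networks.

\section{Preliminaries}\label{SecPrelim}

\subsection{Dynamics and Assumptions}

We fix a recovery rate $\gamma>0$ and a control set $U=[0,\overline u]$ with $0<\overline u\le1$. A \emph{control} is a measurable function $u:\R_+\to[0,1]$, defined up to null sets. It is \emph{admissible} if it takes its values in $U$. The SIR model with $n$ groups and a non-negative contact matrix $B$ is
\begin{equation}\label{SIR}
\frac{ds_j}{dt}=-(1-u)s_j(Bi)_j,\qquad \frac{di_j}{dt}=(1-u)s_j(Bi)_j-\gamma i_j,\qquad 1\le j\le n.
\end{equation}
Our positive result concerns systems $\dot x=f(x,u)$ of the form
\begin{equation}\label{Sys}
\dot a=(1-u)y_0,\qquad \dot y_k=(1-u)b_k(a)y_0-\gamma y_k,\qquad 0\le k\le m,
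\end{equation}
where $m\ge1$ and $x=(a,y)\in\Omega:=\R_+\times(0,\infty)^{m+1}$. The variable $y_0$ is the force of infection, $a$ is the cumulative exposure, and $y_1,\dots,y_m$ are the constrained loads. The cost may carry a weight $\lambda(a)$.

\begin{ass}\label{ass}
The functions $b_0,\dots,b_m$ and $\lambda$ are bounded and continuous on $\R_+$. Moreover,
\begin{enumerate}
\item $b_0$ is strictly decreasing and $\lim_{a\to\infty}b_0(a)<\gamma$;
\item $b_1,\dots,b_m$ and $\lambda$ are positive and non-increasing.
\end{enumerate}
\end{ass}

This assumption is in force whenever \eqref{Sys} is considered. In the coordinates $(a,\,y-\int_0^ab)$, the vector field is Lipschitz continuous and affine in $u$. Solutions $x^{x_0,u}$ are therefore unique and global, and they remain in $\Omega$. They converge locally uniformly when the initial data converge and the controls converge weakly-$*$.

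We shall use a change of time. Given a control $u$, put
\[
\tau(t):=\int_0^t(1-u),\qquad Z(t):=\gamma\int_0^tu .
\]
A function of $t$ is regarded as a function of $\tau$ by evaluating it at $\min\{t:\tau(t)=\tau\}$, and a prime denotes $d/d\tau$. As a function of $\tau$, $Z$ is non-decreasing and may jump. The time derivatives of $a$, $s$, $Y:=e^Zy$ and $X:=e^Zi$ all contain the factor $1-u$. These functions are thus constant on the level sets of $\tau$, and
\begin{align}
a'&=y_0, & Y_k'&=b_k(a)Y_0-\gamma Y_k,\label{TauSys}\\
s_j'&=-s_j(Bi)_j, & X_j'&=s_j(BX)_j-\gamma X_j.\label{TauSIR}
\end{align}

\subsection{The Control Problems}

For system \eqref{Sys} we set
\[
h(x):=\max_{1\le k\le m}y_k,\qquad \underline J(x_0,u):=\int_0^\infty\lambda(a(t))u(t)\,dt,\qquad \overline J(x_0,u):=\sup_{t\ge0}h(x^{x_0,u}(t)).
\]
For system \eqref{SIR} the default choice is $\lambda=1$ and $h=\sum_ji_j$, the total prevalence. We call $\underline J$ the cost and $\overline J$ the peak.

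\begin{problem}\label{P1}
Minimize $\underline J(x_0,u)$ over admissible controls such that $\overline J(x_0,u)\le h_0$. The value is $\underline V(x_0;h_0)$.
\end{problem}

\begin{problem}\label{P2}
Minimize $\overline J(x_0,u)$ over admissible controls such that $\underline J(x_0,u)\le g_0$. The value is $\overline V(x_0;g_0)$.
\end{problem}

Until the end of Section \ref{SecGreedy} we work with \eqref{Sys}. A state $(\tilde a,\tilde y)$ is \emph{milder} than $(a,y)$ if $\tilde a\ge a$ and $\tilde y_k\le y_k$ for all $k$. It is \emph{strictly milder} if, in addition, $\tilde y_k<y_k$ for all $k$. We denote by
\[
P(x):=\overline J(x,\overline u)
\]
the peak under the constant control $\overline u$. The next proposition extends to \eqref{Sys} monotonicity properties that are familiar for the planar SIR model (see e.g.\ \cite{Morris}).

\begin{proposition}\label{PropComp}
Let $x(\cdot)=(a(\cdot),y(\cdot))$ be a trajectory with control $u$.
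\begin{enumerate}
\item The function $a$ is bounded and $y(t)\to0$. In particular, the peak is attained.
\item If $\tilde x_0$ is milder than $x(0)$, there is a control $\tilde u$ with $\|\tilde u\|_\infty\le\|u\|_\infty$ and $\underline J(\tilde x_0,\tilde u)\le\underline J(x(0),u)$ such that every state of $x^{\tilde x_0,\tilde u}$ is milder than some state of $x(\cdot)$. If $\tilde x_0$ is strictly milder, then also $\overline J(\tilde x_0,\tilde u)<\overline J(x(0),u)$.
\item If $u$ is admissible, then $P(x(0))\le\overline J(x(0),u)$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. One has
\[
y_k(t)+\gamma\int_0^ty_k=y_k(0)+\int_{a(0)}^{a(t)}b_k .
\]
Since $\int_0^ty_0\ge a(t)-a(0)$, the case $k=0$ gives $\int_{a(0)}^{a(t)}(\gamma-b_0)\le y_0(0)$. Hence $a$ is bounded. Each $y_k$ is then bounded and integrable, with a bounded derivative, so it tends to $0$.

2. We imitate $u$ at equal increments of $a$. Write $\tilde x_0=(a(0)+c,\tilde y(0))$ with $c\ge0$, and solve
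\[
\frac{d\tilde y}{dt}=(1-u)b(a+c)y_0-\gamma\omega\tilde y,\qquad \omega:=u+(1-u)\frac{y_0}{\tilde y_0},
\]
on the maximal interval $[0,t_*)$ where $\tilde y_0>0$. The equation for $\tilde y_0$ is linear:
\[
\frac{d\tilde y_0}{dt}=(1-u)\big(b_0(a+c)-\gamma\big)y_0-\gamma u\tilde y_0 .
\]
The function $y_0$ solves the same equation with $c=0$. Thus $\tilde y_0\le y_0$ and $\omega\ge1$. For $k\ge1$ it follows that $\tilde y_k>0$ and $d\tilde y_k/dt\le(1-u)b_k(a)y_0-\gamma\tilde y_k$. Hence $\tilde y_k\le y_k$, and a strict initial inequality is preserved.

In the time $\tilde t=\int_0^t\omega$, the curve $(a+c,\tilde y)$ solves \eqref{Sys} with the control $\tilde u=u/\omega\le u$. This time covers $\R_+$. Indeed, either $t_*=\infty$, or $\tilde y_0\to0$ at $t_*$, which takes an infinite time $\tilde t$ because $b_0$ is bounded. The new cost is $\int_0^{t_*}\lambda(a+c)u\,dt\le\underline J(x(0),u)$. The last claim holds because the new peak is attained.

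3. If $\overline u=1$, then $P=h$ and the claim is clear. Otherwise $a$ may serve as the independent variable, and
\begin{equation}\label{EqA}
\frac{dy_0}{da}=b_0(a)-\frac{\gamma}{1-u},\qquad \frac{dy_k}{da}=b_k(a)-\frac{\gamma}{(1-u)y_0}\,y_k .
\end{equation}
Let $\bar y$ be the solution for the control $\overline u$. On the common range of $a$, the first equation gives $\bar y_0\le y_0$, and the others then give $\bar y_k\le y_k$. If the range of $a$ under $u$ were strictly shorter than under $\overline u$, then $y_0\ge\bar y_0$ would stay away from $0$, against point 1. The claim follows.
\end{proof}

Translating $a$, we may assume from now on that $x_0=(0,y^0)$. By point 3, Problem \ref{P1} is feasible exactly when $h_0\ge P(x_0)$. We fix such a level. Its viability kernel is
\[
K:=Viab_h(h_0)=\{x\in\Omega:\ P(x)\le h_0\}.
\]
This set is closed in $\Omega$, since $P$ is a supremum of continuous functions. It is invariant under the control $\overline u$. By points 2 and 3, any state milder than a state of $K$ belongs to $K$. We describe $K$ by the function
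\[
\nu(a,y):=\min\{z\in\R:\ (a,e^{-z}y)\in K\},\qquad\text{for which}\quad \nu(a,e^zy)=\nu(a,y)+z .
\]

\begin{lemma}\label{LemGauge}
The function $\nu$ is finite and locally Lipschitz on $\Omega$, and it tends to $-\infty$ along every trajectory. Moreover, $\{\nu\le0\}=K$ and $\{\nu<0\}=\{P<h_0\}$.
\end{lemma}

\begin{proof}
The properties of $K$ and the fact that $x_0\in K$ give $K=\{\nu\le0\}$ and
\[
\log\big(h(x)/h_0\big)\le\nu(x)\le\max_{0\le k\le m}\log(y_k/y_k^0).
\]
So $\nu$ is locally bounded and tends to $-\infty$ along trajectories. It is non-increasing in $a$ and non-decreasing in $y$. By the scaling identity, it is $1$-Lipschitz in $(\log y_k)_k$ for the maximum norm.

For the dependence on $a$, let $(a_2,y)\in K$ and $0\le a_1<a_2$, and suppose that
\[
\varepsilon:=(a_2-a_1)\max_k\|b_k\|_\infty/\min_ky_k<1 .
\]
Start from $(a_1,(1-\varepsilon)y)$ with $u=0$. By \eqref{EqA}, each component remains below the corresponding $y_k$ as long as the exposure is at most $a_2$. If $a_2$ is reached, the state is then milder than $(a_2,y)$. Hence $(a_1,(1-\varepsilon)y)\in K$. Applied at points where $\nu(a_2,y)=0$, this gives $0\le\nu(a_1,y)-\nu(a_2,y)\le-\log(1-\varepsilon)$. Scaling and local boundedness of $\nu$ yield the local Lipschitz property.

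If $\nu(x)<0$, then $x$ is strictly milder than a state of $K$, so $P(x)<h_0$ by Proposition \ref{PropComp}. Conversely, let $P(x)<h_0$ with $x=(a,y)$. Under the control $\overline u$, the trajectory from $x$ stays in $\{h<h_0\}$ and enters the open set $\{\nu<0\}$ in finite time. The same is true from $(a,e^zy)$ for small $z>0$. Thus $(a,e^zy)\in K$ and $\nu(x)<0$.
\end{proof}

\section{The Main Results}\label{SecMain}

We first solve Problems \ref{P1} and \ref{P2} for system \eqref{Sys}. We then turn to system \eqref{SIR} with a general matrix.

\subsection{The Optimal Synthesis}\label{SecGreedy}

A control is \emph{greedy at level $h_0$} if its trajectory from $x_0$ stays in $K$ and $u(t)=0$ for almost every $t$ such that $P(x(t))<h_0$. Admissibility is not part of this definition.

\begin{theorem}\label{ThGreedy}
Let Assumption \ref{ass} hold and let $x_0\in\Omega$. Put $h_{\min}:=P(x_0)$ and $h_{\max}:=\overline J(x_0,0)$.
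\begin{enumerate}
\item For every $h_0\ge h_{\min}$ there is exactly one greedy control $u_{h_0}$. It is admissible and vanishes after a finite time. For almost every $t$, it is given along its trajectory by
\begin{equation}\label{Feedback}
u_{h_0}=\begin{cases}
0,&\text{if }P(x)<h_0,\\
\overline u,&\text{if }h(x)<P(x)=h_0,\\[1mm]
1-\dfrac{\gamma h_0}{b_k(a)y_0},&\text{if }y_k=h_0\text{ for some }k\ge1 .
\end{cases}
\end{equation}
\item The control $u_{h_0}$ is the unique optimal control for Problem \ref{P1}.
\item Let $g_{\max}:=\underline V(x_0;h_{\min})$. The map $\underline V(x_0;\cdot)$ is a continuous decreasing bijection from $[h_{\min},h_{\max}]$ onto $[0,g_{\max}]$, with inverse $\overline V(x_0;\cdot)$. For $g_0\in[0,g_{\max}]$, the greedy control at level $\overline V(x_0;g_0)$ is the unique optimal control for Problem \ref{P2}. For $g_0>g_{\max}$, the value is $h_{\min}$ and $u_{h_{\min}}$ is optimal.
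\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: values of a greedy control.} Let $u$ be greedy. Consider a time $t>0$ at which $\nu(x(t))=0$, the functions $x$ and $\nu\circ x$ are differentiable, and \eqref{Sys} holds. Almost every time with $\nu(x(t))=0$ is of this kind. Write $x=x(t)$ and $u=u(t)$. Since $\nu\circ x$ is maximal at $t$ and $\nu$ is locally Lipschitz,
\[
\nu(x+\varepsilon f(x,u))=o(\varepsilon)\quad\text{as }\varepsilon\downarrow0 .
\]
The flow of $f(x,1)=(0,-\gamma y)$ decreases $\nu$ at the exact rate $\gamma$. Therefore $u<1$. With $\alpha:=(1-\overline u)/(1-u)\geq 0$ we have $f(x,\overline u)=\alpha f(x,u)+(1-\alpha)f(x,1)$, and the scaling identity gives
\[
\nu\big(x^{x,\overline u}(\varepsilon)\big)=-\gamma(1-\alpha)\varepsilon+o(\varepsilon)=-\gamma\,\frac{\overline u-u}{1-u}\,\varepsilon+o(\varepsilon).
\]
Invariance of $K$ under $\overline u$ yields $u\le\overline u$. If $u<\overline u$, the trajectory $x^{x,\overline u}$ enters $\{P<h_0\}$ immediately. If also $h(x)<h_0$, this would imply $P(x)<h_0$, contrary to $\nu(x)=0$. This proves the second line of \eqref{Feedback}. The third line holds because $\dot y_k=0$ almost everywhere on $\{y_k=h_0\}$. Finally, $u$ vanishes after a finite time because $\nu(x(t))\to-\infty$.

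\smallskip
\emph{Step 2: existence and uniqueness of the greedy control.} We use Skorokhod's lemma \cite{Sko}. If $\xi$ is continuous and $\xi(0)\le0$, there is exactly one continuous non-decreasing function $Z\ge\xi$ with $Z(0)=0$ that increases only where $Z=\xi$. It is the running maximum of $\xi^+$.

For a greedy control, Step 1 gives $\dot a>0$ almost everywhere, so $a$ can be taken as the independent variable. Since $\nu(a,y)=\nu(a,Y)-Z$, we obtain
\begin{equation}\label{Skor}
\frac{dY}{da}=e^{Z(a)}\Big(b(a)-\gamma\frac{Y}{Y_0}\Big),\qquad Z(a)=\max_{0\le\sigma\le a}\nu(\sigma,Y(\sigma))^+,\qquad Y(0)=y^0 .
\end{equation}
The map from $\log Y$ to $Z$ is non-anticipative and $1$-Lipschitz for the uniform norm. By Picard iteration, \eqref{Skor} has a unique maximal solution with positive components. The relations
\[
y=e^{-Z}Y,\qquad dt=\frac{da}{y_0}+\frac{dZ}{\gamma},\qquad u\,dt=\frac{dZ}{\gamma}
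\]
then determine $u$, which proves uniqueness.

Conversely, take the maximal solution of \eqref{Skor}. Its component $Z$ is locally Lipschitz by Lemma \ref{LemGauge}. The same relations define a control and a solution of \eqref{Sys} on some interval $[0,t_*)$, and the greedy conditions hold there. If $t_*$ were finite, $(x,Z)$ would have a limit in $\Omega\times\R$ at $t_*$, and the solution of \eqref{Skor} could be continued. Hence $t_*=\infty$, and point 1 is proved.

\smallskip
\emph{Step 3: a relaxed problem.} We minimize $\underline J(x_0,u)$ over all controls with values in $[0,1]$ whose trajectory stays in $K$. Every competitor in Problem \ref{P1} is allowed here. The infimum is finite by point 1. It is attained, because controls are weakly-$*$ compact, $K$ is closed, and $\underline J$ is a supremum of weakly-$*$ continuous finite-horizon costs. By point 1, it suffices for point 2 to show that every minimizer $u$ of the relaxed problem is greedy.

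\smallskip
\emph{Step 4: postponing the effort.} Let $O:=\{t\ge0:\nu(x(t))<0\}$. Each point of $O$ has a neighborhood $[t_1,t_2]$ in $\R_+$ so short that every trajectory from $x(t_1)$ stays in $\{\nu<0\}$ for a duration $t_2-t_1$. Put
\[
q:=\int_{t_1}^{t_2}u,\qquad \bar\tau:=t_2-t_1-q,\qquad \hat u:=\begin{cases}0&\text{on }[t_1,t_1+\bar\tau),\\1&\text{on }[t_1+\bar\tau,t_2].\end{cases}
\]
We claim that $u=\hat u$ on $[t_1,t_2]$. Suppose not, so that $q>0$ and $\bar\tau>0$. Let $\hat x$ be the trajectory from $x(t_1)$ under $\hat u$. Measure $\tau$ and $Z$ from $t_1$, for each control separately. For both controls, $\tau$ runs over $[0,\bar\tau]$. Set
\[
F(a):=y_0(t_1)+\int_{a(t_1)}^a(b_0-\gamma).
\]
Since $\dot y_0=(b_0-\gamma)\dot a-\gamma uy_0$, equation \eqref{TauSys} gives
\[
\hat a'=F(\hat a),\qquad a'=F(a)-E,\qquad\text{where } E:=\gamma\int_{t_1}^tuy_0 .
\]
The function $E$ is non-negative. As $u\ne\hat u$, it is positive on some non-empty interval $(\tau_0,\bar\tau]$. Because $F$ is Lipschitz, $a\le\hat a$ on $[0,\bar\tau]$, with strict inequality on $(\tau_0,\bar\tau]$.

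Now $Y_0=y_0(t_1)\exp\int_0^\tau(b_0(a)-\gamma)$ and $b_0$ is strictly decreasing. Thus $\hat Y_0\le Y_0$, strictly on $(\tau_0,\bar\tau]$. The same then holds for the inequalities $b_k(\hat a)\hat Y_0\le b_k(a)Y_0$, $k\ge1$. By \eqref{TauSys}, $\hat Y_k(\bar\tau)<Y_k(\bar\tau)$ for all $k$. At time $t_2$, both trajectories satisfy $y=e^{-\gamma q}Y(\bar\tau)$. Hence $\hat x(t_2)$ is strictly milder than $x(t_2)$.

For small $\varepsilon\in(0,q)$, the state $\hat x(t_2-\varepsilon)$ is still milder than $x(t_2)$, since $\hat a$ is constant while $\hat u=1$. It is reached from $x(t_1)$ at the cost
\[
\lambda(\hat a(t_2))(q-\varepsilon)<\int_{t_1}^{t_2}\lambda(a)u\,dt .
\]
From that state we imitate $u(t_2+\cdot)$, using point 2 of Proposition \ref{PropComp}. The resulting trajectory stays in $K$ and has a strictly smaller total cost. This contradiction proves the claim.

Consequently, on each connected component of $O$, the control $u$ is non-decreasing with values in $\{0,1\}$. Suppose that it takes the value $1$. Then $\nu(x(t))$ decreases on the rest of the component, which must therefore be unbounded. The cost would be infinite. So $u=0$ almost everywhere on $O$, and point 2 follows.

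\smallskip
\emph{Step 5: duality.} Write $v:=\underline V(x_0;\cdot)$. This function is non-increasing and $v(h_{\max})=0$. Suppose that $v(h_1)=v(h_0)$ with $h_{\min}\le h_1<h_0\le h_{\max}$. Uniqueness gives $u_{h_0}=u_{h_1}$. Along this trajectory $P\le h_1<h_0$, so $u_{h_0}=0$. Then $h_{\max}\le h_1$, which is false. Hence $v$ is strictly decreasing on $[h_{\min},h_{\max}]$.

If $h_j\downarrow h_0$, a weak-$*$ limit point of $(u_{h_j})$ is admissible, has peak at most $h_0$, and costs at most $\lim v(h_j)$. So $v$ is right-continuous.

For left-continuity, let $h_0>h_{\min}$. Then $u_{h_0}$ vanishes near $t=0$. Apply instead $\overline u$ during a short time $\varepsilon$, which keeps $h\le h_{\min}$. The state reached is strictly milder than a state of the greedy trajectory. That state is $x_0$ if $\overline u=1$. If $\overline u<1$, it is the state with the same exposure, by \eqref{EqA}. Continuing by imitation, we get an admissible control with peak below $h_0$ and cost at most $v(h_0)+\lambda(0)\varepsilon$. Thus $v$ is left-continuous.

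Finally, let $g_0=v(h_0)$ with $h_0\in[h_{\min},h_{\max}]$. By strict monotonicity, an admissible control of cost at most $g_0$ has peak at least $h_0$. If its peak equals $h_0$, it is $u_{h_0}$ by point 2. This is the transfer of optimality of \cite{GR}. The case $g_0>g_{\max}$ follows from point 3 of Proposition \ref{PropComp}.
\end{proof}

\subsection{Hardness for general contact matrices}

We now consider \eqref{SIR} with $\gamma=1$, the cost $\int_0^\infty u$ and the load $h=\sum_ji_j$. An \emph{instance} consists of $B$, $s(0)$, $i(0)$ and positive numbers $g_0$, $h_0$, all rational and written in binary. We require that $B$ is symmetric, that $\sum_j(s_j(0)+i_j(0))=1$, and that the spectral radius $\mathcal R_0$ of $\operatorname{diag}(s(0))B$ is at most $5$.

\begin{theorem}\label{ThHard}
Fix $\kappa\ge1$.
\begin{enumerate}
\item It is NP-hard to distinguish between instances of the following two kinds:
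\begin{enumerate}
\item[(a)] some control with values in $[0,1/2]$ has cost at most $g_0$ and peak at most $h_0$;
\item[(b)] no control with values in $[0,1]$ has cost at most $\kappa g_0$ and peak at most $\kappa h_0$.
\end{enumerate}
\item There is an instance of kind (a) in which every control that vanishes until the prevalence first reaches $h_0$ has cost above $\kappa g_0$ or peak above $\kappa h_0$.
\end{enumerate}
In particular, for $\overline u\in[1/2,1]$, both $\underline V$ and $\overline V$ are NP-hard to approximate within any constant factor. For $\overline u=1$, the greedy policy, which acts only when $h=h_0$, has an unbounded approximation ratio.
\end{theorem}

We reduce from graph $3$-colorability, which is NP-complete \cite{GJS}. The idea is that one wave seeds $N$ other groups with different growth rates. Effort spent in the meantime delays these groups by different amounts. Their waves coincide when this effort is close to a prescribed number, so a bound on the peak forbids that number. We use this to make the cumulative effort, read on a circle, a proper coloring, in the manner of circular colorings \cite{Vince}.

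\medskip
\noindent\textbf{The construction.} Let $G$ be a graph with vertices $1,\dots,p$, and let $N$ be an integer larger than a sufficiently large absolute constant. Below, $c$, $C$ and $\eta$ denote positive absolute constants, independent of $G$, $N$ and the control. We write $\asymp$ for equality up to such factors. Put
\[
L:=5pN,\qquad g_0:=3pL,\qquad M:=Ng_0,\qquad W:=8M,
\]
\[
D:=\{d\in\Z\cap[0,M]:\ \dist(d,3L\Z)\le L-2N\}.
\]
Starting from $0$, divide the $\tau$-axis into \emph{slots} of length $2W$. Group the first slots into $pM$ consecutive \emph{rounds}. The first $M$ rounds belong to vertex $1$, the next $M$ to vertex $2$, and so on. A round begins with one \emph{source slot}. It then contains one \emph{test slot} for each pair $(\rho,d)$, where $d\in D$ and $\rho$ is an earlier round whose vertex is adjacent to the vertex of the current round.

Let $[x]$ denote a power of $2$ in $[x/4,x]$. The groups are as follows.
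\begin{itemize}
\item A source slot with center $\mu_0$ carries one group, its \emph{source}. It has rate $r=3$ and initial data $s(0)=4$, $i(0)=[e^{-3\mu_0}]$.
\item A test slot $(\rho,d)$ with center $\mu$ carries $N$ groups, its \emph{leaves}. Their rates are $r=2N/(N+\ell)\in[1,2]$, $1\le\ell\le N$, and their initial data are $s(0)=1+r$, $i(0)=0$. Each leaf is joined to the source of round $\rho$ by the symmetric entry
\[
\varepsilon=\big[e^{\,d-r(\mu-\mu_0)}\big]
\]
of $B$, where $\mu_0$ is the center of the slot of that source.
\end{itemize}
The diagonal entries of $B$ equal $1$ and all remaining entries vanish. We normalize the total population at the end.

There are at most $3p^2M^3\le M^4$ slots in the rounds. So there are at most $W^5$ groups, and all rounds lie in $[0,W^5]$. The data have $O(W^5)$ bits each and can be computed in time polynomial in $p$ and $N$. Since $\mu-\mu_0\ge2W$, the off-diagonal entries are at most $e^{-W}$. As $i_k\le5$ at all times, we have
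\begin{equation}\label{Small}
\sum_{k\ne j}B_{jk}i_k\le\delta:=5W^5e^{-W},\qquad\text{and}\qquad\delta W^{10}\le1
\end{equation}
for $N$ large. Bounding row sums also gives $\mathcal R_0\le4+\delta\le5$.

Consider a control of cost at most $M$. All functions below are functions of $\tau\in\R_+$, and $0\le Z\le M$. Define the \emph{wave time} of a group by
\begin{equation}\label{Wave}
T:=\begin{cases}
\mu_0+\frac13Z(\mu_0)&\text{for a source},\\[1mm]
\mu+\frac13Z(\mu_0)+\frac1r\big(Z(\mu)-Z(\mu_0)-d\big)&\text{for a leaf}.
\end{cases}
\end{equation}
It lies within $2M$ of the center of the slot of the group. The \emph{core} of a slot is the set of points within $4M=W/2$ of its center. A slot is \emph{quiet} if $Z$ varies by at most $1$ on its core.

\begin{lemma}\label{LemWave}
Consider a group whose slot is quiet. If it is a leaf, assume that the slot of its source is quiet too. Then its prevalence satisfies
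\begin{equation}\label{Lower}
i(\tau)\ge c\qquad\text{for }\tau\in[T,T+2].
\end{equation}
If, in addition, $Z$ is constant on the core of its slot, then
\begin{equation}\label{Upper}
i(\tau)\le C\big(e^{-\eta|\tau-T|}+\delta\big)\qquad\text{for all }\tau\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $j$ be the group. We omit this index when possible. Let $z$ be the value of $Z$ at the center of its slot. Then
\begin{equation}\label{Calm}
|Z(\tau)-z|\le1+\tfrac12|\tau-T|\qquad\text{for all }\tau\ge0 .
\end{equation}
Indeed, either $|\tau-T|\le2M$ and $\tau$ is in the core, or the right-hand side exceeds $M$.

Suppose for the moment that
\begin{equation}\label{Lin}
X(\tau)\le Ce^{z+r(\tau-T)}\qquad\text{on }[0,T].
\end{equation}
By \eqref{Calm} and $r\ge1$, this gives
\begin{equation}\label{Before}
i(\tau)\le Ce^{-(T-\tau)/2}\qquad\text{on }[0,T].
\end{equation}
With \eqref{Small}, we get $\int_0^\tau(Bi)_j\le Ce^{-(T-\tau)/2}+\delta W^5$ on $[0,T]$. Hence $s\ge c$ on $[0,T]$ and $\int_0^T(1+r-s)\le C$. Variation of constants in \eqref{TauSIR} then yields
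\begin{equation}\label{Duh}
X(\tau)\ge c\Big(X(0)e^{r\tau}+\int_0^\tau e^{r(\tau-\sigma)}\sum_{k\ne j}B_{jk}X_k(\sigma)\,d\sigma\Big)\qquad\text{on }[0,T].
\end{equation}

\emph{Sources.} Let $\Sigma$ be the sum of the $X_k$ over the source and all leaves joined to it. Then $\Sigma'\le(3+\delta)\Sigma$ and $\Sigma(0)=X(0)\asymp e^{z-3T}$. Since $\delta T\le1$, this proves \eqref{Lin}. By \eqref{Duh}, and by $i\le5$ together with \eqref{Calm}, we obtain
\begin{equation}\label{Source}
X(\tau)\asymp e^{z+3(\tau-T)}\ \text{ for }\tau\le T,\qquad X(\tau)\le Ce^{z+(\tau-T)/2}\ \text{ for }\tau\ge T .
\end{equation}

\emph{Leaves.} Mark the quantities of the source with a star, so that $z_*=Z(\mu_0)$ and $1\le T_*\le T$. Since $1\le r\le2$, the estimates \eqref{Source} show that
\[
\int_0^\tau e^{-r(\sigma-T_*)}X_*(\sigma)\,d\sigma
\]
is at most $Ce^{z_*}$ for all $\tau$, and at least $ce^{z_*}$ for $\tau\ge T_*$. The choice of $\varepsilon$ and \eqref{Wave} give
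\[
\varepsilon\,e^{z_*+r(\tau-T_*)}\asymp e^{z+r(\tau-T)} .
\]
The inequality $X'\le rX+3\varepsilon X_*$, with $X(0)=0$, now proves \eqref{Lin}. Then \eqref{Duh} gives $X(T)\ge ce^z$.

In both cases $X(T)\ge ce^z$. Since $X'\ge-X$, estimate \eqref{Lower} follows from \eqref{Calm}.

\emph{Decay.} With the constant $c$ of \eqref{Lower}, choose $\eta\in(0,1/2)$ such that $4e^{-c/(2\eta)}<1/2$. We may assume that $N\ge1/\eta$, so that $Z$ is constant on $[T,T+1/\eta]$. Suppose that $s\ge1-\eta$ throughout this interval. Then $i(\tau)\ge ce^{-\eta(\tau-T)}$ there, whence $s(T+1/\eta)\le4e^{-c/(2\eta)}<1/2$, a contradiction. So $s<1-\eta$ from time $T+1/\eta$ on, and $X'\le-\eta X+\delta e^Z$ there. As $Z$ is non-decreasing and $i\le5$,
\[
i(\tau)\le5e^{1-\eta(\tau-T)}+\delta/\eta\qquad\text{for }\tau\ge T .
\]
Together with \eqref{Before}, this proves \eqref{Upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThHard}]
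\emph{Step 1: a coloring gives a low peak.} Let $\chi$ be a proper coloring of $G$ with colors $0,1,2$. The numbers $z_v:=L(3(v-1)+\chi(v))$ increase with $v$ and are smaller than $g_0$. At the beginning of the first round of vertex $v$, apply $u=1/2$ until $Z=z_v$. At all other times take $u=0$. The cost is $z_p<g_0$. While $u=1/2$ one has $Z'=1$, so each such phase takes a $\tau$-time less than $g_0\le W/2$. Thus $Z$ is constant on every core, and \eqref{Upper} holds for every group.

In a test slot, $Z(\mu)-Z(\mu_0)\equiv\pm L$ modulo $3L$, because the two vertices are adjacent. Since $d\in D$, this implies $|Z(\mu)-Z(\mu_0)-d|\ge2N$. The numbers $1/r$ of the leaves are spaced by $1/(2N)$. By \eqref{Wave}, their wave times differ pairwise by at least $1$. The same is true of wave times from different slots. Summing \eqref{Upper} and using \eqref{Small}, we find an absolute integer $C_1$ such that the total prevalence is below $C_1$ at all times.

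\smallskip
\emph{Step 2: a low peak gives a coloring.} Take any control with cost at most $M=Ng_0$ and peak below $cN$, where $c$ is the constant of \eqref{Lower}. Each vertex $v$ has $M$ rounds, so it has a round $\rho_v$ during which $Z$ increases by at most $1$. All slots of $\rho_v$ are quiet. Let $z_v$ be the value of $Z$ at the center of its source slot.

Since $p(2N+2)<L$, there is a real number $\zeta$ such that $\dist(z_v,\zeta+L\Z)\ge N+1$ for all $v$. Define
\begin{equation}\label{Color}
\chi(v):=\lfloor(z_v-\zeta)/L\rfloor\bmod3 .
\end{equation}
Suppose that two adjacent vertices $v<w$ have the same color. Then
\[
\dist(z_w-z_v,3L\Z)\le L-2N-2,
\]
so $d:=\lfloor z_w-z_v\rfloor$ belongs to $D$. The round $\rho_w$ contains the test slot $(\rho_v,d)$. At its center $\mu$ one has $0\le Z(\mu)-z_v-d\le2$. By \eqref{Wave}, the wave times of its $N$ leaves all lie in $[\mu+z_v/3,\ \mu+z_v/3+2]$. At the right end of this interval, \eqref{Lower} gives a total prevalence of at least $cN$. This is a contradiction, so $\chi$ is proper.

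\smallskip
\emph{Step 3: the reduction.} Fix a large $N>\kappa$ with $cN>\kappa C_1$, and set $h_0:=C_1$. Steps 1 and 2 show that (a) holds if $G$ is $3$-colorable and that (b) holds otherwise. Divide $s(0)$, $i(0)$ and $h_0$ by the total population, and multiply $B$ by it. This rescales all trajectories and preserves costs, symmetry and $\mathcal R_0$. Point 1 is proved.

\smallskip
\emph{Step 4: waiting policies.} Let $G$ have the vertices $1,\dots,5$ and the edges $13$, $24$, $25$, $34$, $35$, $45$. It has the proper coloring $(1,0,0,1,2)$, so the instance is of kind (a). No proper $3$-coloring gives the same color to $1$ and $2$, since that color would be missing from the triangle $345$.

The rounds of vertices $1$ and $2$ contain no test slot. Apply \eqref{Upper} to the control $u=0$, in the units used before normalization. During these rounds the sources contribute at most $C$ in total, and the leaves at most $CW^5(e^{-\eta W/2}+\delta)$, which is bounded by an absolute constant. We may assume that $C_1$ was chosen larger than the sum of these two bounds. A control that vanishes until the prevalence reaches $h_0$ therefore vanishes throughout these rounds.

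If such a control had cost at most $\kappa g_0$ and peak at most $\kappa h_0$, Step 2 would apply with $z_1=z_2=0$. Formula \eqref{Color} would give a proper coloring with $\chi(1)=\chi(2)$, which is impossible.
\end{proof}

\begin{remark}
The seeds and couplings in this construction have polynomially many digits, but they are exponentially small. Theorem \ref{ThHard} concerns the differential equations \eqref{SIR}. It makes no claim about matrices with comparable entries or about finite stochastic populations.
\end{remark}

\section{Illustration on heterogeneous epidemiological models}\label{SecAppl}

In both examples the weight $\lambda$ is any function allowed by Assumption \ref{ass}, for instance $\lambda=1$.

\subsection{Separable mixing}

In \eqref{SIR}, let $B_{jl}=\sigma_j\varphi_l$, with positive susceptibilities $\sigma_j$ and infectivities $\varphi_l$, and let $s_j(0)>0$. Take the loads
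\[
y_k:=\sum_jw_{kj}i_j,\qquad w_{kj}\ge0,\qquad 1\le k\le m,
\]
and $h=\max_{k\ge1}y_k$. The weights may describe severity, or the use of several wards with different capacities. Put $y_0:=\sum_j\varphi_ji_j$ and $a:=\int_0^t(1-u)y_0$. Then $s_j=s_j(0)e^{-\sigma_ja}$, a classical reduction (see e.g.\ \cite{Nov}). We obtain \eqref{Sys} with
\[
b_0(a)=\sum_j\varphi_j\sigma_js_j(0)e^{-\sigma_ja},\qquad b_k(a)=\sum_jw_{kj}\sigma_js_j(0)e^{-\sigma_ja}.
\]
If the initial loads are positive, then $x_0\in\Omega$ and Assumption \ref{ass} holds. This proves the following statement.

\begin{corollary}
For separable mixing with positive initial loads, all conclusions of Theorem \ref{ThGreedy} hold, for any number of groups and any $\overline u\in(0,1]$.
\end{corollary}

No relation between susceptibility, infectivity and severity is required. For $n=1$ we recover the greedy policies of \cite{MSW,AFG,MR1}.

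\subsection{Random networks with prescribed degrees}

Let $S_d$ be the proportion of individuals who are initially susceptible and have $d$ contacts, and put $\psi(\theta):=\sum_dS_d\theta^d$. Infection passes along each edge at rate $\beta(1-u)$, with $\beta>0$. The edge-based equations \cite{Volz,Miller,MSV} are
\begin{equation}\label{EB}
\begin{cases}
\dot\theta=-\beta(1-u)\phi,\qquad\theta(0)=1,\\[1mm]
\dot\phi=\beta(1-u)\Big(\phi_S\dfrac{\psi''(\theta)}{\psi'(1)}-1\Big)\phi-\gamma\phi,\\[2mm]
\dot I=\beta(1-u)\psi'(\theta)\phi-\gamma I,
\end{cases}
\end{equation}
where primes now denote derivatives in $\theta$. Here $I$ is the prevalence and $\theta$ is the probability that an edge has not transmitted infection to a given individual. The variable $\phi$ is the probability that the edge has not transmitted and leads to an infective. The constant $\phi_S$ is the probability that it initially leads to a susceptible. For constant rates, these equations describe the large-population limit of the stochastic epidemic on the configuration model \cite{JLW}. We take the controlled equations as our model, with $h=I$.

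\begin{corollary}
Assume that $\sum_dd^2S_d<\infty$ and that $S_d>0$ for some $d\ge3$. Let $\phi_S$, $\phi(0)$ and $I(0)$ be positive, with $\phi_S+\phi(0)\le1$. Then all conclusions of Theorem \ref{ThGreedy} hold for \eqref{EB}, for any $\overline u\in(0,1]$.
\end{corollary}

\begin{proof}
With $a=(1-\theta)/\beta$, $y_0=\phi$ and $y_1=I$, system \eqref{EB} is \eqref{Sys} for
\[
b_0(a)=\beta\Big(\phi_S\frac{\psi''(1-\beta a)}{\psi'(1)}-1\Big),\qquad b_1(a)=\beta\psi'(1-\beta a).
\]
The quantity $\theta-\phi_S\psi'(\theta)/\psi'(1)-\phi$ is initially non-negative, and its time derivative is $\gamma\phi\ge\gamma\dot a$. Hence $\theta\ge\gamma a$, that is, $a\le1/(\beta+\gamma)$, under every control.

On $[0,1/(\beta+\gamma)]$ both coefficients are continuous, $b_0$ is strictly decreasing, and $b_1$ is positive and non-increasing. They can be extended to $\R_+$ so that Assumption \ref{ass} holds. The extension affects neither the trajectories from $x_0$ nor the values of $P$ along them.
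\end{proof}

When $\overline u=1$ one has $P=I$, and \eqref{Feedback} reduces to
\[
u=1-\frac{\gamma h_0}{\beta\psi'(\theta)\phi}\quad\text{a.e. on }\{I=h_0\},\qquad u=0\quad\text{on }\{I<h_0\}.
\]
The optimal policy does nothing below the capacity, and at the capacity it applies the least effort that stops the prevalence from rising. This rule is the same for every degree distribution covered by the corollary.

\end{document}
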